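\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf When Does the Larger Fleet Earn More?\\ Tight Profit Bounds for Tullock-Based Charging Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether owning more vehicles guarantees a higher profit in the electric ride-hailing game of Maljkovic, Nilsson, and Geroliminis. We compare two companies $a$ and $b$ with the same battery dynamics. At every initial battery level, $b$ owns at least $\theta$ times as many vehicles as $a$, and $a$ at least $\tau$ times as many as $b$. For every feasible $(\theta,\tau)$, we find in closed form the worst-case ratio of their profits at the open-loop Nash equilibrium, over all markets in the model. These two numbers guarantee that $b$ earns at least as much as $a$ if and only if $\theta\geq1$ and $\theta+\tau\geq2$. A company with at least as many vehicles at every level can earn less than its rival, but always earns at least $(5+\sqrt5)/8\approx0.9045$ of the rival's profit. The bounds hold for any number of companies. They are tight already for two companies, three battery levels and six time intervals, with level-dependent charging prices. Finally, we show that the guarantee is lost in closed loop. For every planning horizon of at least two intervals, there are markets in which a proportionally larger fleet earns an arbitrarily small fraction of the smaller fleet's profit.
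\end{abstract}

\section{Introduction}

Fleet size is the most visible measure of a ride-hailing company's strength. For an electric fleet, however, it is a vector, since vehicles at different battery levels can serve different parts of the day and need chargers at different times. Consider a company that has at least as many vehicles as its rival at every battery level. It can copy the rival's charging schedule, and its spare vehicles cost it nothing. One would expect it to earn at least as much. But copying raises the charging prices and dilutes the revenue that made the schedule attractive, so the argument is incomplete.

Maljkovic, Nilsson, and Geroliminis~\cite{MNG} introduced a model in which this question can be posed precisely. It is a receding-horizon game in the sense of~\cite{Hall}, with linear battery dynamics, demand-based charging prices, and a Tullock contest that accounts for customer abandonment. They prove that the game over one horizon has a unique Nash equilibrium and show how to compute it. They also remark that the smaller fleet earns more in one closed-loop run of their case study. Their later work~\cite{MNG2} treats existence, uniqueness and computation for more players. The effect of fleet size has been explored numerically in static regional models~\cite{Blotto,Chen}, and recent theory for receding-horizon games has largely concerned stability~\cite{Tatarenko,Salizzoni}. To the best of our knowledge, it has not been asked when the larger fleet must earn more, or how far behind it can fall.

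The closest worst-case results that we know come from other settings. For proportional-share allocation with fixed budgets, Zhang~\cite{Zhang} showed that every Nash equilibrium is $0.828$-approximately envy-free; see also~\cite{FLZ}. There, a player's endowment is a single number and there is no charging cost. In multimarket Cournot competition, a favorable price shock can harm a firm~\cite{BGK}, and Harks and von Falkenhausen~\cite{Harks} bounded this loss by $25\%$ for affine prices and convex costs. We borrow from them the aim of measuring a paradox by its worst case. Their bound compares one firm in two games, whereas ours compares two firms in one game.

In this paper, we determine the worst-case ratio of the open-loop equilibrium profits of two companies with the same battery dynamics. It is an explicit function of the two extreme level-by-level ratios of their fleets. The proof combines the imitation argument above with an exchange argument, in which the rival applies the company's charging policy to its own vehicles. A family of six-interval markets, built on the pattern of Braess's network~\cite{Braess}, shows that the bound cannot be improved anywhere. In particular, the smaller fleet can win even with perfect foresight, though not when the fleets are proportional. We then show that in closed loop, for any horizon of at least two intervals, it can win by an arbitrary factor even when they are proportional. Both constructions use charging prices that depend on the battery level, as the model of~\cite{MNG} allows.

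Section~\ref{sec:model} recalls the model and states the problem. Section~\ref{sec:main} proves the bound, its tightness, and the closed-loop result. Section~\ref{sec:example} gives a concrete market and revisits the case study of~\cite{MNG}, and Section~\ref{sec:conclusion} lists open questions.

\textit{Notation:} We write $\Z_T=\{0,\dots,T-1\}$, and $\R_+$ for the non-negative reals. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The unit vector $e_j$ represents a unit mass of vehicles at battery level $j$.

\section{Model}\label{sec:model}

We use the model of~\cite{MNG} with a finite set of companies $\mc I$ that contains $a$ and $b$. There are $T$ time intervals and $m\geq2$ battery levels. At interval $k\in\Z_T$, company $i$ has $x_i^j[k]\in\R_+$ vehicles at level $j\in\Z_m$ and dispatches $u_i^j[k]$ of them for charging. We call the pair $(k,j)$ a \emph{charger}. The vehicles move as follows:
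\begin{enumerate}
\item Vehicles dispatched at level $j$ move to level $\min\{j+1,m-1\}$.
\item Undispatched vehicles at level $0$ stay parked there.
\item Undispatched vehicles at level $j\geq1$ serve demand. A fraction $\alpha_i^j\in[0,1]$ of them stays at level $j$, and the rest drop to level $j-1$.
\end{enumerate}
These rules give a linear system
\begin{equation}\label{eq:dyn}
x_i[k+1]=A_ix_i[k]+B_iu_i[k],\quad 0\leq u_i[k]\leq x_i[k],
\end{equation}
with $\phi_i[k]=\sum_{j\geq1}(x_i^j[k]-u_i^j[k])$ operating vehicles. We write $x_i^0=x_i[0]$ for the initial fleet. To isolate the effect of size, we compare companies that operate the same kind of vehicle, as in the case study of~\cite{MNG}.

\begin{assumption}\label{ass:1}
The fleets $x_a^0,x_b^0\in\R_+^m$ are nonzero, and $\alpha_a^j=\alpha_b^j\eqqcolon\alpha^j$ for every $j$.
\end{assumption}
\medskip

A \emph{plan} $z=(\phi[k],u[k])_{k\in\Z_T}$ lists the operating and the dispatched vehicles. For the common dynamics of $a$ and $b$, let $\mc Z(x)$ be the set of plans that are feasible from the initial fleet $x$. It is a compact convex polytope, and linearity of~\eqref{eq:dyn} gives
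\begin{equation}\label{eq:add}
t\mc Z(x)+\mc Z(y)\subseteq\mc Z(tx+y)
\end{equation}
for all $t\geq0$ and $x,y\in\R_+^m$.

A \emph{policy} $\pi$ consists of fractions $\pi^j[k]\in[0,1]$ and dispatches $u^j[k]=\pi^j[k]x^j[k]$. Let $z(\pi,x)\in\mc Z(x)$ be the resulting plan. For fixed $\pi$, the map $x\mapsto z(\pi,x)$ is linear with non-negative coefficients. Every plan arises from a policy, namely $\pi^j[k]=u^j[k]/x^j[k]$ with $0/0=0$. The plan $z(0,x)$ never charges.

\subsection{Problem statement}

A \emph{market} specifies the battery dynamics and positive parameters $\beta[k]$, $\varepsilon[k]$ and $q^j[k]$. These describe the potential revenue, the abandonments and the charging prices. With
\[
S[k]=\varepsilon[k]+\sum_{i\in\mc I}\phi_i[k],\qquad U^j[k]=\sum_{i\in\mc I}u_i^j[k],
\]
the profit of company $i$ is
\begin{equation}\label{eq:profit}
J_i=\sum_{k\in\Z_T}\Bigl(\frac{\beta[k]\phi_i[k]}{S[k]}-\sum_{j\in\Z_m}q^j[k]U^j[k]u_i^j[k]\Bigr).
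\end{equation}
An open-loop Nash equilibrium (NE) is a tuple of feasible plans in which each company's plan maximizes its profit given the other plans. An NE exists by~\cite[Th.~1]{Rosen}, since the feasible sets are compact and convex, and each profit is continuous and is concave in the company's own plan.

We measure the relative size of the fleets by numbers $\theta,\tau\geq0$ such that
\begin{equation}\label{eq:ratios}
x_b^0\geq\theta x_a^0\qquad\text{and}\qquad x_a^0\geq\tau x_b^0 .
\end{equation}

\begin{definition}[Fleet ratios]
The \emph{fleet ratios} of $(x_a^0,x_b^0)$ are the largest $\theta$ and the largest $\tau$ that satisfy~\eqref{eq:ratios}.
\end{definition}
\medskip

Condition~\eqref{eq:ratios} implies $\theta\tau\leq1$, and the fleet ratios give equality exactly when the fleets are proportional. Our problem is to find the largest $\kappa(\theta,\tau)$ such that~\eqref{eq:ratios} implies $J_b\geq\kappa(\theta,\tau)J_a$ at every NE of every market.

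\section{Characterizing the equilibrium profits}\label{sec:main}

We begin by reducing the equilibrium conditions to inequalities that involve neither the dynamics nor the market parameters. This is possible because, after a rescaling, market shares and charging loads enter the first-order conditions in the same way.

\begin{lemma}\label{lem:1}
Let Assumption~\ref{ass:1} and~\eqref{eq:ratios} hold, and let $J_a,J_b$ be the profits at an NE. There are vectors $v_a,v_b\geq0$ such that
\begin{align}
J_a\geq\|v_a\|^2,&\qquad J_b\geq\|v_b\|^2,\label{eq:I0}\\
J_b-\theta J_a&\geq v_b^\top(v_b-\theta v_a),\label{eq:I1}\\
J_a-\tau J_b&\geq v_a^\top(v_a-\tau v_b).\label{eq:I2}
\end{align}
If $\theta>0$, there is also a vector $w$ such that
\begin{equation}\label{eq:I3}
\tau v_b\leq w\leq v_b/\theta,\qquad (v_b-v_a)^\top(v_a-w)\geq0 .
\end{equation}
\end{lemma}
\medskip

\begin{proof}
Let $z_a,z_b$ be the equilibrium plans, and freeze $S$ and $U$ at their equilibrium values. For $z=(\phi,u)$, define the linear maps
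\begin{align*}
P(z)&=\sum_k\frac{\beta[k]\phi[k]}{S[k]}-\sum_{k,j}q^j[k]U^j[k]u^j[k],\\
Vz&=\Bigl(\bigl(\sqrt{\beta[k]}\,\phi[k]/S[k]\bigr)_k,\ \bigl(\sqrt{q^j[k]}\,u^j[k]\bigr)_{k,j}\Bigr),
\end{align*}
and let $v_i=Vz_i$ for $i\in\{a,b\}$. Then $J_i=P(z_i)$. At the NE,
\begin{align*}
\partial J_i/\partial\phi_i[k]&=\beta[k](S[k]-\phi_i[k])/S[k]^2>0,\\
\partial J_i/\partial u_i^j[k]&=-q^j[k](U^j[k]+u_i^j[k]).
\end{align*}
Hence the derivative of $J_i$ with respect to the plan of company $i$ is the linear form
\[
\ell_i(z)=P(z)-v_i^\top Vz .
\]
By first-order optimality, $z_i$ maximizes $\ell_i$ over $\mc Z(x_i^0)$. Moreover, $\ell_i(z(0,y))\geq0$ for every $y\geq0$, since this plan has $u=0$.

Comparing $z_i$ with $z(0,x_i^0)$ gives $\ell_i(z_i)\geq0$, which is~\eqref{eq:I0}. By~\eqref{eq:add}, the plan $\theta z_a+z(0,x_b^0-\theta x_a^0)$ is feasible for $b$. Thus $\ell_b(z_b)\geq\theta\ell_b(z_a)$, which is~\eqref{eq:I1}. Exchanging the companies gives~\eqref{eq:I2}.

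For the last claim, write $z_b=z(\pi,x_b^0)$, and let $z'=z(\pi,x_a^0)$ and $w=Vz'$. The map $x\mapsto Vz(\pi,x)$ is linear with non-negative coefficients, so~\eqref{eq:ratios} gives the bounds on $w$. The plan $z'$ is feasible for $a$, and by~\eqref{eq:add} the plan
\[
z_b+\theta(z_a-z')=\theta z_a+z(\pi,x_b^0-\theta x_a^0)
\]
is feasible for $b$. Since $\theta>0$, we get $\ell_a(z_a-z')\geq0\geq\ell_b(z_a-z')$. Subtracting the two forms cancels $P$ and leaves $(v_b-v_a)^\top(v_a-w)\geq0$.
\end{proof}
\medskip

A natural guess is $\kappa=\min\{\theta,1\}$. We will see that it fails exactly in the region
\[
\mc R=\{(\theta,\tau)\in\R_+^2\mid \theta+\tau<2,\ \ \theta(4-\tau)>3\}.
\]
For $(\theta,\tau)\in\mc R$, the condition $\theta+\tau<2$ ensures that
\begin{equation}\label{eq:xi}
\theta(1+\xi)^2=2-2\xi-\tau
\end{equation}
has a unique positive root $\xi$. It satisfies $\theta(1+\xi)=\sqrt{1+\theta(4-\tau)}-1$. We set
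\begin{equation}\label{eq:hmg}
h=\theta(1+\xi)-1,\quad \mu=1-2\xi-\tau,\quad g=\mu+\xi .
\end{equation}
Since $3<\theta(4-\tau)<8$, we have $0<h<1$. By~\eqref{eq:xi}, $\mu=h+\xi+h\xi>0$, and in particular $\xi<1/2$. Finally, let
\begin{equation}\label{eq:kappa}
\kappa(\theta,\tau)=\begin{cases}\dfrac{\mu}{\mu+\xi^2}&\text{if }(\theta,\tau)\in\mc R,\\[2mm] \min\{\theta,1\}&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{th:1}
Let Assumption~\ref{ass:1} hold, and let $\theta,\tau\geq0$ satisfy~\eqref{eq:ratios}. Then, in every market and for any number of companies, every open-loop NE satisfies
\[
J_b\geq\kappa(\theta,\tau)\,J_a .
\]
\end{theorem}
\medskip

\begin{proof}
For $\theta=0$, the claim follows from~\eqref{eq:I0}, so let $\theta>0$. The following three cases are exhaustive. Indeed, if $\theta\geq1$ and $\theta+\tau<2$, or if $\theta<1$ and $\theta(4-\tau)>3$, then $\tau<1$ and $(\theta,\tau)\in\mc R$.

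\emph{Case 1: $\theta\geq1$ and $\theta+\tau\geq2$.} Here $\tau\leq1$, and we must show $J_b\geq J_a$. Let $\omega=v_a^\top v_b$. Adding~\eqref{eq:I1} and~\eqref{eq:I2} gives
\begin{equation}\label{eq:sum}
(1-\tau)(J_b-\omega)\geq(\theta-1)(J_a-\omega)+\|v_a-v_b\|^2 .
\end{equation}
If $\tau=1$, then $\theta=1$ and $v_a=v_b$, so~\eqref{eq:I1} gives the claim. If $\tau<1$ and $J_a\geq\omega$, the claim follows from~\eqref{eq:sum} and $\theta-1\geq1-\tau$. If $J_a<\omega$, then~\eqref{eq:I0} gives $J_b\geq\|v_b\|^2\geq2\omega-\|v_a\|^2\geq2\omega-J_a>J_a$.

In the other two cases, $(s,t,y)$ denotes corresponding coordinates of $(v_a,v_b,w)$, and sums run over all coordinates. By~\eqref{eq:I3}, $y\in[\tau t,t/\theta]$ and $\sum(t-s)(s-y)\geq0$.

\emph{Case 2: $\theta<1$ and $\theta(4-\tau)\leq3$.} By~\eqref{eq:I1} and~\eqref{eq:I3}, $(1-\theta)(J_b-\theta J_a)\geq\sum F(s,t,y)$, where
\[
F(s,t,y)=(1-\theta)t(t-\theta s)-\theta^2(t-s)(s-y).
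\]
This function is affine in $y$, and at the two endpoints
\begin{align*}
F(s,t,t/\theta)&=(t-\theta s)^2,\\
F(s,t,\tau t)&=\bigl(\theta s-\tfrac12(1+\theta\tau)t\bigr)^2\\
&\quad+\tfrac14(1-\theta\tau)\bigl(3-\theta(4-\tau)\bigr)t^2 .
\end{align*}
Both values are non-negative, so $J_b\geq\theta J_a$.

\emph{Case 3: $(\theta,\tau)\in\mc R$.} Let $\Delta=1-\theta\tau$, which is positive because $\theta+\tau<2$. From~\eqref{eq:xi} and~\eqref{eq:hmg},
\begin{equation}\label{eq:gh}
g^2=(1-\xi)^2-\theta\tau(1+\xi)^2,\quad h^2=\Delta-4\theta\xi .
\end{equation}
Consequently,
\begin{equation}\label{eq:coef}
g^2-\tau h^2=\Delta(\mu+\xi^2),\qquad \theta g^2-h^2=\Delta\mu .
\end{equation}
We now add~\eqref{eq:I1}, \eqref{eq:I2} and the last inequality in~\eqref{eq:I3} with weights $g^2$, $h^2$ and $4\theta\xi$. This gives
\[
\Delta\bigl((\mu+\xi^2)J_b-\mu J_a\bigr)\geq\sum G(s,t,y),
\]
where
\[
G=g^2t(t-\theta s)+h^2s(s-\tau t)-4\theta\xi(t-s)(s-y).
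\]
Again $G$ is affine in $y$. Expanding with~\eqref{eq:xi} and~\eqref{eq:gh} yields
\begin{align*}
G(s,t,\tau t)&=\Delta\bigl(s-(1-\xi)t\bigr)^2,\\
G(s,t,t/\theta)&=\Delta\bigl(s-(1+\xi)t\bigr)^2 .
\end{align*}
Hence $G\geq0$ in every coordinate, and $(\mu+\xi^2)J_b\geq\mu J_a$.
\end{proof}
\medskip

By~\eqref{eq:coef}, $\theta(\mu+\xi^2)-\mu=h^2>0$, so $\kappa<\min\{\theta,1\}$ throughout $\mc R$. In the next subsection we show that this shortfall occurs in actual markets.

\subsection{Tightness of the bound}

Our examples have two companies and are easiest to describe as limits. In an \emph{idealized market}, each interval is either a \emph{Tullock} interval as in~\eqref{eq:profit}, or a \emph{linear} one with revenue $r[k]\phi_i[k]$, where $r[k]\geq0$. Each charger is \emph{priced} ($q^j[k]>0$), \emph{free} ($q^j[k]=0$), or \emph{closed} ($u_i^j[k]=0$ is imposed).

The $n$-th \emph{approximation} of an idealized market sets $\varepsilon[k]=n$ and $\beta[k]=nr[k]+1$ in linear intervals, $q^j[k]=1/n$ at free chargers, and $q^j[k]=n$ at closed chargers. It is a market in the sense of Section~\ref{sec:model}. The next lemma transfers results to these approximations. Its first part is the uniqueness argument of~\cite{Rosen,MNG}.

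\begin{lemma}[Approximation]\label{lem:2}
Consider an idealized market with two companies that satisfy Assumption~\ref{ass:1}.
\begin{enumerate}
\item All its NE have the same profits and the same inputs at priced chargers.
\item Let $z^n$ be an NE of the $n$-th approximation, with initial fleets $x_i^{0,n}\to x_i^0$. Then every limit point of $z^n$ is an NE of the idealized market. The profits converge to the idealized ones, and the payments at closed chargers tend to zero.
\end{enumerate}
\end{lemma}
\medskip

\begin{proof}
Let $\Gamma$ stack the gradients of the two profits with respect to the companies' own plans. The sum of its Jacobian and the transpose of that Jacobian is block diagonal. Each priced charger and each Tullock interval contributes a negative definite block, respectively
\[
-2q\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
-\frac{2\beta}{S^3}\begin{bmatrix}2(\phi_b+\varepsilon)&\varepsilon\\ \varepsilon&2(\phi_a+\varepsilon)\end{bmatrix}.
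\]
All other entries vanish. Two equilibria $z,z'$ satisfy $(\Gamma(z)-\Gamma(z'))^\top(z-z')\geq0$, so they agree in the coordinates of these blocks. A company's best-response value depends on the rival only through these coordinates. This proves 1).

For 2), write the profit in the $n$-th approximation as $K_i^n-C_i^n$, where $C_i^n\geq0$ is the payment at closed chargers. The functions $K_i^n$ converge to the idealized profit $K_i$, uniformly on bounded sets of plans. The sequence $z^n$ is bounded, so consider a subsequence $z^n\to z$. Then $z_i\in\mc Z(x_i^0)$. Equilibrium profits are non-negative, so $C_i^n(z^n)$ is bounded. This payment is at least $n$ times the squared input at any closed charger, so $z$ uses no closed charger.

Every deviation in the idealized market has the form $z(\pi,x_i^0)$, with $\pi=0$ at closed chargers. Testing $z^n$ against the deviation $z(\pi,x_i^{0,n})$ and passing to the limit gives
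\[
K_i(z)-\limsup_n C_i^n(z^n)\geq K_i\bigl(z(\pi,x_i^0),z_{-i}\bigr),
\]
where $z_{-i}$ is the rival's plan. Thus $z$ is an NE. Taking $z_i$ itself as the deviation shows that $C_i^n(z^n)\to0$. Together with 1), this proves the claims for the whole sequence.
\end{proof}
\medskip

The two squares in Case 3 indicate how to build a worst case. At every priced charger, the load of $b$ should be either $1/(1+\xi)$ or $1/(1-\xi)$ times the load of $a$.

\begin{theorem}\label{th:2}
Let $\theta,\tau\geq0$ with $\theta\tau\leq1$, and let $\eta>0$. There are a two-company market with $m=3$ and $T\leq6$, and initial fleets with fleet ratios $(\theta,\tau)$, such that Assumption~\ref{ass:1} holds and the open-loop NE satisfies
\[
J_a>0\qquad\text{and}\qquad J_b<\bigl(\kappa(\theta,\tau)+\eta\bigr)J_a .
\]
\end{theorem}
\medskip

\begin{proof}
By Lemma~\ref{lem:2}, we may use idealized markets. All fleets below have the form $x_a^0=e_j+\tau\nu e_l$ and $x_b^0=\theta e_j+\nu e_l$, with $j\neq l$ and $\nu>0$. Their fleet ratios are $(\theta,\tau)$ because $\theta\tau\leq1$.

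First let $(\theta,\tau)\notin\mc R$, and take $\alpha^1=\alpha^2=0$. If $\theta\leq1$, let $T=1$, $x_a^0=e_2+\tau e_0$ and $x_b^0=\theta e_2+e_0$. Nobody charges, so $J_b=\theta J_a$ and $J_a>0$. If $\theta>1$, let $T=2$, $x_a^0=e_0+\tau e_1$ and $x_b^0=\theta e_0+e_1$. Set $r[0]=0$, $r[1]=1$ and $q^0[0]=1$, and close the other chargers. Both companies then dispatch $1/3$ and earn $1/9$.

Now let $(\theta,\tau)\in\mc R$.

\emph{The market.} Define
\[
\rho_-=\frac1{1+\xi},\quad \rho_+=\frac1{1-\xi},\quad \sigma=1-\rho_-,\quad c=2+\rho_- ,
\]
and note that $1-\tau\rho_+=g\rho_+>0$. For small $\delta>0$, let
\begin{align*}
p&=\frac{h}{1-\delta},& L&=\frac{\delta p}{1-\tau\rho_+},\\
Q&=\frac{\sigma(1-\delta)}{\delta(\rho_+-1)},& H&=\frac\sigma\delta+(2+\rho_+)Q .
\end{align*}
As $\delta\to0$, the product $\delta H$ has a finite positive limit. We may therefore assume
\begin{equation}\label{eq:small}
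p<1,\quad \delta c<\sigma,\quad \delta^2H<c,\quad c+\delta H<H .
\end{equation}
Take $T=6$, $\alpha^1=\delta$, $\alpha^2=0$, and
\[
x_a^0=e_0+\tau\rho_+Le_2,\qquad x_b^0=\theta e_0+\rho_+Le_2 .
\]
All intervals are linear, with
\[
(r[0],\dots,r[5])=(0,\ c-\sigma,\ 0,\ c-\delta^2H,\ 0,\ H).
\]
Three chargers are priced:
\[
q^0[0]=\frac1p,\qquad q^0[2]=\frac1{1-\delta p},\qquad q^1[2]=\frac QL .
\]
The chargers $(0,2)$, $(1,1)$ and $(3,2)$ are free, and all others are closed.

\emph{The plans.} The companies dispatch the following vehicles and no others.
\begin{itemize}
\item At $k=0$, both dispatch all vehicles at level $2$. At level $0$, $a$ dispatches $p$ and $b$ dispatches $\rho_-p$.
\item At $k=1$, $b$ dispatches all its vehicles at level $1$.
\item At $k=2$, both dispatch all vehicles at levels $0$ and $1$.
\item At $k=3$, both dispatch all vehicles at level $2$.
\end{itemize}
These plans are feasible, since $p<1$ and $\theta=\rho_-(1+h)$. At $k=2$, company $a$ has $1-\delta p$ vehicles at level $0$ and $\delta p+\tau\rho_+L=L$ at level $1$. Company $b$ has $\theta-\rho_-p=\rho_-(1-\delta p)$ at level $0$ and $\rho_+L$ at level $1$.

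At both $(0,0)$ and $(2,0)$, the marginal charging cost $q(2u_i+u_{-i})$ is therefore $c$ for $a$ and $1+2\rho_-=c-\sigma$ for $b$. At $(2,1)$, it is $(2+\rho_+)Q=H-\sigma/\delta$ for $a$ and $(1+2\rho_+)Q=H-\sigma$ for $b$.

\emph{Equilibrium.} By concavity, it suffices that each plan maximize the company's linearized profit. This is a dynamic program for one vehicle, which earns $r[k]$ when operating and pays the marginal cost when charging. Let $\lambda_i^j[k]$ be its value at level $j$ and time $k$. For both companies, the values at levels $(0,1,2)$ are
\[
(0,H,H),\qquad(0,\delta H,H),\qquad(0,c,H)
\]
at $k=5,4,3$, respectively. At $(3,2)$, dispatching is optimal by~\eqref{eq:small}, since the alternative is worth $c-\delta^2H+\delta H$. Continuing backward gives the following values of the two actions, where a dash marks a closed charger:
\begin{center}\small
\renewcommand{\arraystretch}{1.2}
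\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{Company $a$}&\multicolumn{2}{c}{Company $b$}\\
$(k,j)$&dispatch&do not&dispatch&do not\\ \hline\hline
$(2,2)$&--&$c$&--&$c$\\
$(2,1)$&$\sigma/\delta$&$\delta c$&$\sigma$&$\delta c$\\
$(2,0)$&$0$&$0$&$\sigma$&$0$\\
$(1,2)$&--&$c-\sigma+\sigma/\delta$&--&$c$\\
$(1,1)$&$c$&$c$&$c$&$c$\\
$(1,0)$&--&$0$&--&$\sigma$\\
$(0,2)$&$c-\sigma+\sigma/\delta$&$c$&$c$&$c$\\
$(0,0)$&$0$&$0$&$\sigma$&$\sigma$
\end{tabular}
\end{center}
No vehicle starts at level $1$. By~\eqref{eq:small}, both plans use only maximizing actions, so they form an NE.

\emph{The profits.} Since revenue is linear,
\[
J_i=\sum_jx_i^j[0]\lambda_i^j[0]+\sum_{(k,j)\text{ priced}}q^j[k]\,u_i^j[k]^2 .
\]
The second sum is $1+h+QL$ for $a$ and $\rho_-^2(1+h)+\rho_+^2QL$ for $b$. Using $\sigma/\delta-\sigma=\xi\rho_+Q$ and $\rho_-(1+h)=\theta$, we obtain
\begin{align*}
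J_a&=1+h+(1+\tau\xi\rho_+^2)QL+\tau c\rho_+L,\\
J_b&=\theta+\rho_+^2QL+c\rho_+L .
\end{align*}
The definitions give $\rho_+^2QL=h/(g(1+\xi))$ and $1+h=(1+\mu)/(1+\xi)$. Substituting $\mu=h+\xi+h\xi$, $g=\mu+\xi$ and $\tau=1-2\xi-\mu$ verifies
\begin{align*}
(1+\mu)g+h\bigl((1-\xi)^2+\tau\xi\bigr)&=(2+h)(\mu+\xi^2),\\
(1+h)g+h&=(2+h)\mu .
\end{align*}
With $E=(2+h)/(g(1+\xi))>0$, this yields
\[
J_a=E(\mu+\xi^2)+\tau c\rho_+L,\qquad J_b=E\mu+c\rho_+L .
\]
Here only $L$ depends on $\delta$, and $L\to0$ as $\delta\to0$. Hence $J_b/J_a\to\kappa(\theta,\tau)$.
\end{proof}
\medskip

Together, the two theorems answer the question in the title.

\begin{corollary}\label{cor:1}
Under Assumption~\ref{ass:1}, the open-loop equilibrium profits satisfy the following.
\begin{enumerate}
\item Let $\theta\tau\leq1$. The inequality $J_b\geq J_a$ holds for all markets and all fleets with fleet ratios $(\theta,\tau)$ if and only if $\theta\geq1$ and $\theta+\tau\geq2$.
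\item If $x_b^0=\theta x_a^0$ with $\theta\geq1$, then $J_a\leq J_b\leq\theta J_a$.
\item If $x_b^0\geq2x_a^0$, then $J_b\geq J_a$. The factor $2$ cannot be lowered.
\item If $x_b^0\geq x_a^0$, then $J_b\geq\frac{5+\sqrt5}{8}J_a$. The constant cannot be raised.
\end{enumerate}
\end{corollary}
\medskip

\begin{proof}
We have $\kappa=1$ exactly in Case 1 of the proof of Theorem~\ref{th:1}, so Theorems~\ref{th:1} and~\ref{th:2} give 1). For 2), apply Theorem~\ref{th:1} with $(\theta,1/\theta)$, and again with the companies exchanged. Neither pair is in $\mc R$, since $\theta+1/\theta\geq2$. For 3) and 4), apply both theorems with $\tau=0$. Then $\kappa(\theta,0)=1$ if and only if $\theta\geq2$. At $\theta=1$ we have $\xi=\sqrt5-2$, so $\kappa=(5-2\sqrt5)/(14-6\sqrt5)=(5+\sqrt5)/8$.
\end{proof}

\subsection{Receding-horizon implementation}

In the closed-loop scheme of~\cite{MNG}, the time frame has $T_{\text{total}}>T$ intervals. At each step, the companies compute the NE for the next $T$ intervals and apply its first input. The plan for the last window is applied in full. Let $J_i^{\text{cl}}$ be the profit collected over the whole frame.

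Consider proportional fleets $x_b^0=\theta x_a^0$ with $\theta>1$. If $T=1$, nobody ever charges, so $J_b^{\text{cl}}=\theta J_a^{\text{cl}}$. If the horizon covers the whole frame, $b$ earns at least as much as $a$ by Corollary~\ref{cor:1}. However, a horizon that is one interval too short can remove the guarantee entirely.

\begin{theorem}\label{th:3}
Let $T\geq2$, $\theta>1$ and $\eta>0$. There is a two-company market with $m=3$, $\alpha^1=\alpha^2=0$ and $T_{\text{total}}=T+1$ in which the fleets $x_a^0=e_1+e_2$ and $x_b^0=\theta x_a^0$ earn
\[
J_a^{\text{cl}}>0\qquad\text{and}\qquad J_b^{\text{cl}}<\eta J_a^{\text{cl}} .
\]
\end{theorem}
\medskip

\begin{proof}
Let $y=\min\{1,(\theta-1)/2\}$ and $H>0$, and consider the following idealized market. Interval $1$ is a Tullock interval with $\varepsilon[1]=1$ and $\beta[1]=(2+\theta+y)^2$. The others are linear, with $r[0]=2+y$, $r[T]=H$, and $r[k]=0$ for $2\leq k<T$. Charger $(0,1)$ is priced with $q=(\theta-1-y)/(2y)>0$. The chargers $(k,1)$ with even $k\geq2$ are free, and all others are closed. We run the closed loop in the $n$-th approximation and let $n\to\infty$.

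The first window is $\{0,\dots,T-1\}$. Its idealized profits depend only on $y_i=u_i^1[0]$, through
\begin{align*}
\phi_a[0]&=2-y_a,&\phi_a[1]&=1+y_a,\\
\phi_b[0]&=2\theta-y_b,&\phi_b[1]&=\theta+y_b,
\end{align*}
and the payments at charger $(0,1)$. At $(y_a,y_b)=(y,0)$ we have $S[1]^2=\beta[1]$, and
\begin{align*}
\partial J_a/\partial y_a&=-(2+y)+(\theta+1)-2qy=0,\\
\partial J_b/\partial y_b&=-(2+y)+(2+y)-qy<0 .
\end{align*}
By concavity, this is an NE. Every charger at $k=0$ is priced or closed, so by Lemma~\ref{lem:2} the applied inputs converge to these. The states $x_a[1]$ and $x_b[1]$ thus converge to
\[
ye_2+e_1+(1-y)e_0\qquad\text{and}\qquad\theta(e_1+e_0).
\]
The profits in interval $0$ converge to $4-y^2-qy^2$ for $a$ and to $2\theta(2+y)$ for $b$.

The second and last window is $\{1,\dots,T\}$. Consider its idealized game from the limiting states. All chargers at $k=1$ and all chargers at level $0$ are closed. Hence every vehicle of $b$ is parked from $k=2$ on, and $b$ earns at most $\beta[1]$. Company $a$ has $y$ vehicles at level $1$ at $k=2$. It can dispatch them for free at every even $k$ with $2\leq k<T$, and operate them otherwise. They then serve interval $T$, so $a$ earns at least $Hy$ in equilibrium. Lemma~\ref{lem:2} now gives
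\[
\lim_nJ_a^{\text{cl}}\geq Hy-qy^2,\qquad \lim_nJ_b^{\text{cl}}\leq2\theta(2+y)+\beta[1].
\]
The claim follows by choosing first $H$ and then $n$ large.
\end{proof}
\medskip

In this construction, the Tullock term works against the larger company. Its marginal revenue is lower, so it does not charge while its rival does. Only the rival then has vehicles left when the new demand comes into view.

\section{Numerical Example}\label{sec:example}

We first illustrate Theorem~\ref{th:2} with $\theta=10/9$ and $\tau=0$, so that $\xi=1/5$ and $\kappa=15/16$. We take $\delta=1/51$, which satisfies~\eqref{eq:small}. We multiply vehicle counts by $1800$, and revenues and prices per vehicle by $6$. Company $a$ then owns $1800$ empty vehicles, while $b$ owns $2000$ empty and $15$ fully charged ones. The idealized market has
\begin{gather*}
r[1]=16,\qquad r[3]=17-701/51^2,\qquad r[5]=701,\\
q^0[0]=1/102,\qquad q^0[2]=1/298,\qquad q^1[2]=50/3 .
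\end{gather*}
Table~\ref{tab:1} gives the exact equilibrium. The larger company earns about $95.3\%$ of its rival's profit, against a guaranteed $93.75\%$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{An open-loop equilibrium in which the larger fleet earns less}\label{tab:1}
\begin{tabular}{l|c|c|c}
&Company $a$&Company $b$&Unit price\\ \hline\hline
Load at $(0,0)$&612&510&11\\
Load at $(2,0)$&1788&1490&11\\
Load at $(2,1)$&12&15&450\\ \hline
Revenue&48600&44755&\\
Charging cost&31800&28750&\\
Profit&16800&16005&\\ \hline
\end{tabular}
\end{table}

Without the $15$ charged vehicles, the fleets would be proportional and $b$ would earn at least as much as $a$. These vehicles congest charger $(2,1)$, where one more vehicle is worth $51$ to $a$ but only $1$ to $b$. This draws $a$ onto the route that charges at $k=0$, operates at $k=1$, and charges again at $k=2$. Like the middle route in Braess's network, it loads both level-$0$ chargers. Company $a$ ends up as the heavier user of both, although it owns fewer empty vehicles.

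We next revisit the case study of~\cite{MNG}. Listed from the highest level to the lowest, its fleets are $(400,50,10)$ and $(800,50,10)$, so $(\theta,\tau)=(1,1/2)$. Theorem~\ref{th:1}, applied in both directions, gives
\[
0.945\,J_a\leq J_b\leq2J_a
\]
at the open-loop NE. The open-loop profits reported in~\cite{MNG} have ratio $211129/144999\approx1.46$, within this range. The closed-loop profits reported for $T=3$ have ratio $75275/88315\approx0.85$. No choice of demand, abandonment or price parameters could produce that ratio for these fleets in open loop.

\section{Conclusions}\label{sec:conclusion}

For companies with the same battery dynamics, we found the exact worst-case ratio of open-loop equilibrium profits in the Tullock-based charging game, as a function of the two fleet ratios. A fleet that is proportionally larger, or at least twice as large at every battery level, earns at least as much as its rival. A fleet that is only at least as large at every level can fall behind, by at most $(3-\sqrt5)/8\approx9.55\%$. In closed loop with any horizon $T\geq2$, no positive guarantee holds over all markets, even for a proportionally larger fleet.

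Our worst-case markets use charging prices that differ widely across battery levels, and the open-loop ones use $\alpha^1>0$ in the region $\mc R$. Theorem~\ref{th:1} remains valid for level-independent prices and for $\alpha^j=0$, but we do not know the best constants in those subclasses. It also remains open which limits on the variation of demand and prices restore a guarantee in closed loop.

\end{document}
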